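# Finitely Many Balance Equations Can Identify the Propensity Score: Sharp Bias Bounds for Relative Error Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

To compare two heterogeneous treatment effect (HTE) estimators, Guo et al. (2025) ask one propensity score to balance $d$ features in both treatment arms. These $2d$ equations over-constrain their working model, so they relax them. We ask what the equations imply about an arbitrary measurable solution, with no working model. We determine the exact range of the bias over all solutions and characterize when the true propensity score is the only one. For features with null zero sets, this happens exactly when the true odds are a ratio of two positive combinations of the features. In general, the radius of the solution set equals a rational approximation error up to a factor of two. Consequently, every solution has a bias bounded by a product of approximation errors, however it was fitted. For a logistic propensity score with small slope $L$, balancing $k$ moments confines every solution to a radius of exact order $L^{2k+1}$. The sign-changing weight in the relative error can destroy these guarantees, and splitting it into its positive and negative parts restores them. We also give a sample version, in which an observable balance statistic bounds the error of any fitted score.

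## 1 Introduction

Choosing between HTE estimators is difficult because individual treatment effects are never observed. Gao (2025) proposed to base the choice on the relative error, the difference between two mean squared errors, which has a doubly robust estimator. Guo et al. (2025) tailor the nuisance models in this estimator to the pair under comparison. Their conditions require a single propensity score to reweight both the treated and the control group to the whole population. This gives $2d$ equations for $d$ logistic coefficients. They treat the surplus as an obstacle, add slack variables, and penalize the violations while training a neural network.

Existing theory says little about an arbitrary function that satisfies such equations. Balance of *all* functions of the covariates characterizes the propensity score (Rosenbaum & Rubin, 1983; Imai & Ratkovic, 2014). Finitely many moments, however, can fail to identify even a finite-dimensional parameter (Domínguez & Lobato, 2004). The two closest works address this in different ways. Fan et al. (2021) study a system that includes two-arm balance with one score. They work within a parametric or sieve model, and in the parametric case they assume a unique minimizer. Sant'Anna et al. (2022) secure identification within a parametric model by using a continuum of equations.

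Another line of work fits the two arms separately and selects particular weights through a link function or an objective (Graham et al., 2012; Vermeulen & Vansteelandt, 2015; Chan et al., 2016; Tan, 2020; Hirshberg & Wager, 2021). Its guarantees concern the selected solution. The duality theory of Bruns-Smith & Feller (2022) likewise concerns optimized weights, with the worst case taken over outcome functions.

We study the entire solution set. To our knowledge, it has not been described before. Our contributions are as follows.

- We give an exact formula for the extreme bias of the relative error over all balancing scores, with or without slack (Theorem 1).
- We give a necessary and sufficient condition for finitely many balance equations to identify the propensity score among all measurable functions (Theorem 3). We also determine the radius of the solution set within a factor of two (Theorem 4).
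- We deduce a product bound on the bias of every solution, with sharp rates for smooth models (Corollary 5), and nearly matching bounds on the radius for logistic models (Theorem 6).
- We show that an observable balance statistic can replace specification and rate assumptions on the fitted score (Theorem 7).

## 2 Preliminaries

### 2.1 Problem Setting

Let $Z=(X,A,Y)$ consist of covariates, a binary treatment and an outcome. Write $e(x)=\mathbb P(A=1\mid X=x)$, $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$ and $\tau=\mu_1-\mu_0$. Two estimators $\hat\tau_1,\hat\tau_2$ were trained on separate data and are treated as fixed. With $D=\hat\tau_1-\hat\tau_2$, their relative error is
$$\delta=\mathbb E[(\hat\tau_1-\tau)^2]-\mathbb E[(\hat\tau_2-\tau)^2]=\mathbb E[\hat\tau_1^2-\hat\tau_2^2-2D\tau].$$

**Assumption 1.** (i) Treatment is ignorable given $X$, and $\kappa\le e\le1-\kappa$ for some $\kappa\in(0,1/2)$. (ii) The functions $\mu_0,\mu_1,\hat\tau_1,\hat\tau_2$ and $\mathrm{Var}(Y\mid X,A)$ are bounded. (iii) The law of $X$ has no atoms.

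A *score* is a measurable function $g:\mathcal X\to(0,1)$ with $\mathbb E[1/\{g(1-g)\}]<\infty$. We write $g_1=g$ and $g_0=1-g$, and use the same convention for other probabilities. Let $I_a=\mathbf 1\{A=a\}$, $\lambda=|D|$ and $\|f\|_\lambda^2=\mathbb E[\lambda f^2]$. Relations between functions hold almost surely.

Given a score $g$ and outcome models $m=(m_0,m_1)$, the relative error is estimated by the sample mean of
$$\varphi(Z;m,g)=\hat\tau_1^2-\hat\tau_2^2-2D\Big\{m_1-m_0+\frac{I_1(Y-m_1)}{g_1}-\frac{I_0(Y-m_0)}{g_0}\Big\}.$$

### 2.2 Balance Equations and Bias

Let $V$ be spanned by linearly independent bounded functions $h_1,\dots,h_d$ of $X$. Put $u_a=e_a/g_a-1$, so that $\mathbb E[h_j(I_a/g_a-1)]=\mathbb E[h_ju_a]$. The scores that balance $V$ in both arms with slack $s\ge0$ form the set
$$\mathcal G_s=\{g:\ |\mathbb E[h_ju_a]|\le s\ \text{ for } j\le d,\ a=0,1\}.$$
This set always contains $e$. For a representation $\Phi(X)$ that includes an intercept, two choices of $V$ matter:
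$$V_{\rm signed}=\mathrm{span}(D\Phi),\qquad V_{\rm split}=\mathrm{span}(D_+\Phi,\,D_-\Phi),$$
where $D_\pm=\max(\pm D,0)$. The first gives the balance equations of Guo et al. The second contains the first, and it also contains $\lambda\Phi$.

If $g\in\mathcal G_0$ and $Dm_0,Dm_1\in V$, the outcome models cancel from the bias, which becomes
$$B(g):=\mathbb E\varphi(Z;m,g)-\delta=\mathbb E[2D\mu_0u_0-2D\mu_1u_1].\tag{1}$$

## 3 Motivation

Finitely many equations in an unknown function would be expected to leave a large solution set. The next example shows that this can fail.

**Example 1.** Let $e\equiv1/2$ and let $V$ consist of the constants. The balance equations are $\mathbb E[1/g]=\mathbb E[1/(1-g)]=2$. Their sum is $\mathbb E[1/\{g(1-g)\}]=4$. The integrand is at least $4$, with equality only at $g=1/2$. Two scalar equations therefore force $g=e$.

Neither equation alone has this consequence, and neither does the pair when each arm has its own score. The information comes from using one score in both arms, which is what makes the system of Guo et al. over-constrained. We therefore ask: *how wrong can a score be, and how biased can the relative error be, if the balance equations hold?*

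## 4 Main Results

### 4.1 Basic Idea

We measure the error of a score by the chi-squared divergence
$$\chi(g):=\frac{(e-g)^2}{g(1-g)}=e_0u_0+e_1u_1.\tag{2}$$
The second equality is the usual second-moment identity for importance weights.

**First**, suppose that $e_0w$ and $e_1w$ lie in $V$ for some $w\ge0$. Then (2) shows that $\mathbb E[w\chi(g)]$ is a linear combination of the balance moments. Every solution must therefore equal $e$ on $\{w>0\}$. We call $V$ *regular* if no nonzero $w$ of this kind exists.

**Second**, both (1) and (2) are linear in $(u_0,u_1)$. The set of such pairs is not convex, but its image under finitely many moments is convex by Lyapunov's theorem. This device goes back to Aumann & Perles (1965). It leads to a dual problem that can be written explicitly in terms of
$$\Gamma(c)=\mathbb E\big[(\sqrt{e_0c_1}-\sqrt{e_1c_0})^2\big],\qquad c=(c_0,c_1),\quad c_0,c_1\ge0.$$

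### 4.2 Exact Range of the Bias

For $p=(p_0,p_1)\in V^2$, let $|p|$ be the sum of the absolute values of its $2d$ coefficients. An infimum over the empty set is $+\infty$.

**Theorem 1.** *Under Assumption 1, for bounded $f=(f_0,f_1)$ and $s>0$,*
$$\sup_{g\in\mathcal G_s}\mathbb E[f_0u_0+f_1u_1]=\inf_{\substack{p\in V^2\\ p_0\ge f_0,\ p_1\ge f_1}}\big\{\Gamma(p-f)+s|p|\big\}.\tag{3}$$
*At $s=0$, the right side is the limit of the left side as $s\downarrow0$. If $V$ is regular, (3) also holds at $s=0$.*

The choices $f=\pm(2D\mu_0,-2D\mu_1)$ give the two ends of the range of $B$.

If each arm has its own score, the same argument gives (3) with $\mathbb E[e_0c_1+e_1c_0]$ in place of $\Gamma(c)$. That is the one-sided $L_1$ approximation error of classical moment theory (Karlin & Studden, 1966). Using a single score subtracts the cross term $2\mathbb E\sqrt{e_0e_1c_0c_1}$, which can cancel almost all of it.

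This gain requires $V$ to contain nonnegative functions.

**Corollary 2.** *Suppose $V$ contains no nonzero nonnegative function. If $D\mu_0,D\mu_1\in V$, then $B=0$ on $\mathcal G_0$. Otherwise, $\sup_{g\in\mathcal G_0}|B(g)|=\infty$.*

The hypothesis holds for $V_{\rm signed}$ when no hyperplane in feature space weakly separates $\{D>0\}$ from $\{D<0\}$. An example is $\Phi=(1,X)$, with $X$ uniform on an interval and two continuous candidates that cross twice. The signed equations alone then place no bound on the bias under outcome misspecification, even in a randomized trial. This is compatible with the theorem of Guo et al., which assumes a correct logistic model. Passing to $V_{\rm split}$ removes the difficulty and at most doubles the number of equations.

### 4.3 Identification and the Radius of the Solution Set

We say that $p\in V^2$ *represents $e$ on a set $S$* if $p_0,p_1\ge0$ and $e_0p_1=e_1p_0$ on $S$.

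**Theorem 3.** *Under Assumption 1, $\mathcal G_0=\{e\}$ if and only if there are $p^{(1)},\dots,p^{(r)}\in V^2$ with the following property. Setting $S_0=\mathcal X$ and $S_j=S_{j-1}\cap\{p^{(j)}=(0,0)\}$, each $p^{(j)}$ represents $e$ on $S_{j-1}$, and $\mathbb P(S_r)=0$.*

*In particular, $\mathcal G_0=\{e\}$ whenever*
$$\frac{e}{1-e}=\frac{p_1}{p_0}\quad\text{for some positive }p_0,p_1\in V.\tag{4}$$
*If every nonzero element of $V$ has a null zero set, (4) is also necessary.*

For $V_{\rm split}$ with $D\ne0$, condition (4) holds if any one of $e$, $1/e$ and $1/(1-e)$ is linear in $\Phi$. The analyst need not know which.

When identification fails, we measure the solution set by its radius $R$ and compare it with an approximation error $\varrho$:
$$R^2=\lim_{s\downarrow0}\sup_{g\in\mathcal G_s}\mathbb E[\lambda\chi(g)],\qquad \varrho^2=\inf\{\Gamma(p):p\in V^2,\ p_a\ge\lambda e_a\}.$$
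For regular $V$, the quantity $R^2$ is the supremum over $\mathcal G_0$.

To interpret $\varrho$, write $w=p_0+p_1$ and $p_1=wq$ with $q\in[0,1]$. The integrand of $\Gamma(p)$ is $w(q-e)^2/(\sqrt{e_0q_1}+\sqrt{e_1q_0})^2$, and its denominator lies in $[\kappa,1]$. Hence
$$\mathbb E[w(q-e)^2]\le\Gamma(p)\le\kappa^{-1}\mathbb E[w(q-e)^2].\tag{5}$$
Thus $\varrho$ is the error of approximating $e$ by a ratio of elements of $V$, weighted by the denominator.

**Theorem 4.** *Under Assumption 1,*
$$\varrho\le R\le2\varrho.$$
*Moreover, let $m_0,m_1$ be bounded with $Dm_a\in V$, and put $r=\max_a|\mu_a-m_a|$. If $R<\infty$, every $g\in\mathcal G_0$ satisfies*
$$|B(g)|\le\frac2\kappa\big(R\,\|r\|_\lambda+R^2\|r\|_\infty\big).\tag{6}$$

The bound (6) has the product form of double robustness. It requires no smoothness of $g$, no link function, and no bound keeping $g$ away from $0$ and $1$. Its order cannot be improved for any choice of features.

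**Corollary 5.** *Let $X$ be uniform on $[0,1]^\nu$, and suppose $D$ has constant sign and is bounded away from zero on some cube. Let $e-1/2$ and $\mu_a$ range over fixed Hölder balls of orders $\alpha$ and $\beta$, subject to Assumption 1. For all large $d$:*

1. *For a space $V_{\rm split}$ of dimension at most $d$ built from piecewise polynomials, $|B(g)|\le Cd^{-(\alpha+\beta)/\nu}$ for every such law and every $g\in\mathcal G_0$.*
2. *For every $V$ of dimension at most $d$, some such law and some $g\in\mathcal G_0$ have $|B(g)|\ge cd^{-(\alpha+\beta)/\nu}$.*
3. *If the arms may use separate balancing scores, the lower bound increases to $cd^{-\beta/\nu}$. This holds even with $e\equiv1/2$ and scores in $[1/3,2/3]$.*

### 4.4 Logistic Propensity Scores

The logistic model of Guo et al. does not in general satisfy (4), but it comes very close. Suppose
$$\operatorname{logit}e(X)=\gamma_0+LT,\qquad T=T(X)\in[-1,1],\quad L>0,$$
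and define
$$\rho_k=\frac{(k!)^2}{(2k)!\,(2k+1)!}\Big(\frac L2\Big)^{2k+1}.$$

**Theorem 6.** *For each $L_0$ there are constants $c,C>0$ such that the following holds under Assumption 1 whenever $k\ge1$, $|\gamma_0|+L\le L_0$ and $L^2\le ck$.*

1. *If $\lambda T^j\in V$ for $0\le j\le k$, then $R\le C\rho_k\sqrt{\mathbb E\lambda}$.*
2. *If $\lambda\equiv1$, $T$ is uniform on $[-1,1]$ and $V=\mathrm{span}(1,\dots,T^k)$, then $V$ is regular and $R\ge ck^{-1/4}\rho_k$.*

When $T$ is an unknown linear combination of the features, part 1 applies once all their monomials of degree at most $k$ are balanced with weight $\lambda$. The constant does not depend on the number of features.

As $L\to0$, balancing means determines the score to order $L^3$, and adding second moments gives $L^5$. For comparison, approximating $1/e$ by a polynomial of degree $k$ leaves an error of order $L^{k+1}$. As $k\to\infty$ in the setting of part 2, Stirling's formula gives $R^{1/(2k+1)}\sim \exp(1)L/(8k)$.

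The upper bound uses Newman's (1979) rational approximation of the exponential; see also Braess (1984).

## 5 Inference with an Arbitrary Fitted Score

In a sample, balance is usually approximate. Suppose (4) holds with $p_0+p_1\ge\lambda$, and $\lambda\not\equiv0$. With $f_a=\lambda e_a$, this pair makes $\Gamma(p-f)=0$ in (3), while $|p|$ is bounded away from zero over all feasible pairs. So $\sup_{\mathcal G_s}\mathbb E[\lambda\chi]$ has exact order $s$, and slack of order $n^{-1/2}$ guarantees only an $n^{-1/4}$ error. Studentizing the moments removes this loss.

Let $\mathbb P_n$ denote the mean over an i.i.d. test sample, and let $\|f\|_{\lambda,n}^2=\mathbb P_n[\lambda f^2]$. The space $V$ may depend on $n$ but not on the test data. Define
$$U_p(g)=\sum_{a}p_a\Big(\frac{I_a}{g_a}-1\Big),\qquad J(g)=\sup_{p\in V^2}\frac{n\{\mathbb P_nU_p(g)\}^2}{\mathbb P_n[U_p(g)^2]},$$
with $0/0=0$. This is the uncentered, continuously updated moment statistic of Hansen et al. (1996) for the $2d$ balance equations.

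**Condition 1 (features).** There is $p\in V^2$ with $p_a=wq_a$, where $0\le q\le1$ and $\lambda\le w\le K\lambda$ for a fixed $K$. There are nonrandom $m_0,m_1$ with $Dm_a\in V$. Put $\epsilon_e=\|q-e\|_\lambda$ and $\epsilon_\mu=\max_a\|m_a-\mu_a\|_\lambda$.

**Condition 2 (fits).** The score $\check g$ is chosen from a nonrandom class $\mathcal E_n$ by any measurable rule based on $(X_i,A_i)_{i\le n}$. The members of $\mathcal E_n$ take values in $[\kappa,1-\kappa]$. The class contains a $1/n$-net in supremum norm of size at most $\exp(H_n)$, where $H_n\ge1$. The outcome fits $\check\mu_a$ may use all the data and satisfy $D\check\mu_a\in V$.

We do not assume that $\mathcal E_n$ contains or approximates $e$, or that $\check g$ minimizes any loss. For a score fitted on separate data, we may take $H_n=1$, however complex the score is.

**Theorem 7.** *Under Assumption 1 and Conditions 1 and 2, put*
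$$\zeta_n=\epsilon_e+\sqrt{\frac{H_n+J(\check g)}n},\qquad b_n=\max_a\|\check\mu_a-\mu_a\|_{\lambda,n},\qquad\check\delta=\mathbb P_n\varphi(Z;\check\mu,\check g).$$
*Then $\|\check g-e\|_{\lambda,n}=O_{\mathbb P}(\zeta_n)$, and*
$$\check\delta=\mathbb P_n\varphi(Z;\mu,e)+O_{\mathbb P}\Big\{\zeta_n(\epsilon_\mu+n^{-1/2})+b_n\sqrt{J(\check g)/n}\Big\}.\tag{7}$$
*Suppose also that $\zeta_n$, $\sqrt n\,\zeta_n\epsilon_\mu$ and $b_n\sqrt{1+J(\check g)}$ tend to zero in probability, and that $\sigma^2=\mathrm{Var}\,\varphi(Z;\mu,e)>0$. Then $\sqrt n(\check\delta-\delta)\xrightarrow{d}\mathcal N(0,\sigma^2)$, and the sample variance of $\varphi(Z;\check\mu,\check g)$ is consistent for $\sigma^2$.*

Here $\sigma^2$ is the efficient variance of Gao (2025), and the Wald interval is asymptotically valid. In the setting of Theorem 6(1), the proof of that theorem verifies Condition 1 with $\epsilon_e=O(\rho_k)$. Conversely, an accurate score has a small statistic.

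**Proposition 8.** *For a fixed score $g$ with values in $[\kappa,1-\kappa]$,*
$$\mathbb EJ(g)\le\kappa^{-2}\big\{d/2+n\,\mathbb E[(g-e)^2]\big\}.$$

Consider a score fitted on separate data, with features rich enough that $\epsilon_e=o(n^{-1/4})$. By Theorem 7, the customary rate $\|\check g-e\|_{\lambda,n}=o_{\mathbb P}(n^{-1/4})$ follows from $J(\check g)=o_{\mathbb P}(\sqrt n)$, which is a statement about an observed quantity.

## 6 Conclusion

The surplus equations in two-arm balance restrict the whole propensity function. They confine every solution to a radius set by rational approximation, and they bound its bias by a product of two approximation errors. For relative error evaluation, this protection is obtained by balancing separately the regions where each candidate predicts the larger effect.

Our guarantees still depend on how well the features approximate the truth. The sample theory also uses features that are fixed before the test data are seen, and a score chosen without the test outcomes. It does not cover joint training of the representation and all heads on the test sample, which remains open.

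## Appendix A. Proof of Theorem 1

Write $M(g)=(\mathbb E[h_ju_a])_{j,a}\in\mathbb R^{2d}$ and $F(g)=\mathbb E[f_0u_0+f_1u_1]$. We identify $p\in V^2$ with its coefficient vector, so that $p\cdot M(g)=\mathbb E[p_0u_0+p_1u_1]$.

**Lemma A.1.** *Let $g,g'$ be scores and $t\in[0,1]$. Let $\Psi$ be a measurable vector-valued function such that $\Psi(X,g(X))$ and $\Psi(X,g'(X))$ are integrable. Then some score $\tilde g$, equal at each point to $g$ or $g'$, satisfies*
$$\mathbb E\Psi(X,\tilde g)=t\,\mathbb E\Psi(X,g)+(1-t)\,\mathbb E\Psi(X,g').$$

*Proof.* Lyapunov's theorem states that a finite atomless measure with values in a Euclidean space has convex range. Apply it to $S\mapsto\mathbb E[\{\Psi(X,g)-\Psi(X,g')\}\mathbf 1_S]$ to find a set $S$ carrying $t$ times the total. Take $\tilde g=g$ on $S$ and $\tilde g=g'$ elsewhere. ∎

**Lemma A.2.** *For bounded $c_0,c_1$, the supremum of $-\mathbb E[c_0u_0+c_1u_1]$ over all scores is $\Gamma(c)$ if $c_0,c_1\ge0$, and is $+\infty$ otherwise.*

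*Proof.* Fix $x$. If some $c_a(x)<0$, the integrand tends to $+\infty$ as $g_a\to0$. Otherwise,
$$\inf_{0<g<1}\sum_a\frac{c_ae_a}{g_a}=(\sqrt{c_0e_0}+\sqrt{c_1e_1})^2,$$
so the pointwise supremum is
$$c_0+c_1-(\sqrt{c_0e_0}+\sqrt{c_1e_1})^2=(\sqrt{e_0c_1}-\sqrt{e_1c_0})^2.$$
To exchange supremum and expectation, maximize pointwise over $\{e(x)\}\cup\{j2^{-N}:0<j<2^N\}$, taking the first maximizer. This defines a score. The maxima are nonnegative and increase to the pointwise supremum, so monotone convergence applies. ∎

*Proof of Theorem 1.* For $g\in\mathcal G_s$ and feasible $p$, Lemma A.2 gives
$$F(g)=-\mathbb E\sum_a(p_a-f_a)u_a+p\cdot M(g)\le\Gamma(p-f)+s|p|.$$
This proves "$\le$" for every $s\ge0$.

For the reverse inequality, we may assume that the left side $v$ of (3) is finite. By Lemma A.1, the set of pairs $(M(g),F(g))$ is convex. It is disjoint from the convex set $[-s,s]^{2d}\times(v,\infty)$. Separating the two sets gives $(p,t)\ne0$ with $t\ge0$ and
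$$tF(g)-p\cdot M(g)\le tv-s|p|\quad\text{for all scores }g.\tag{A.1}$$

Suppose $t=0$. If $s>0$, taking $g=e$ gives $p=0$, a contradiction. If $s=0$, Lemma A.2 gives $p_a\ge0$ and $\Gamma(p)=0$. Then $p_a=e_aw$ with $w=p_0+p_1\not\equiv0$, so $V$ is not regular.

In the stated cases we may therefore take $t=1$. Lemma A.2 applied to (A.1) shows that $p$ is feasible and that $\Gamma(p-f)+s|p|\le v$. The statement about $s\downarrow0$ follows by exchanging the infima over $s$ and $p$. ∎

### A.1 Proof of Corollary 2

If $D\mu_0,D\mu_1\in V$, then (1) vanishes on $\mathcal G_0$.

Conversely, $V$ is regular, because $e_0w,e_1w\in V$ implies $w\in V$. Let $f=(2D\mu_0,-2D\mu_1)$. If $B$ is bounded on $\mathcal G_0$, Theorem 1 applied to $f$ and $-f$ gives $p,p'\in V^2$ with $p_a\ge f_a\ge p_a'$. The nonnegative function $p_a-p_a'$ lies in $V$, so it is zero. Hence $f_a\in V$. ∎

## Appendix B. Proof of Theorem 3

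*Sufficiency.* Let $g\in\mathcal G_0$, and suppose inductively that $g=e$ outside $S_{j-1}$. On $S_{j-1}$ we have $p^{(j)}_a=e_aw$, where $w=p_0^{(j)}+p_1^{(j)}\ge0$. By (2),
$$0=p^{(j)}\cdot M(g)=\mathbb E[w\chi(g)\mathbf 1_{S_{j-1}}].$$
Hence $g=e$ outside $S_j$. After $r$ steps, $g=e$ almost surely.

*Necessity.* For as long as possible, choose a pair $p^{(j)}$ that represents $e$ on $S_{j-1}$ and is not almost surely zero there. Each step lowers the dimension of the restriction of $V$ to the remaining set. The process therefore stops at some set $S$. Suppose $\mathbb P(S)>0$.

Let $\mathcal M$ be the set of vectors $M(g)$ over scores that equal $e$ outside $S$. It is convex by Lemma A.1 and contains $0$. If $0$ were not in its relative interior, some linear functional $p$ would be nonnegative and not identically zero on $\mathcal M$. Lemma A.2 with $c_a=p_a\mathbf 1_S$ would then show that $p$ represents $e$ on $S$. This pair would not vanish almost surely on $S$, contradicting termination.

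Let $g$ equal $e/2$ on $S$ and $e$ elsewhere. Since $0$ is in the relative interior of $\mathcal M$, some score $g'$ has $M(g')=-\varepsilon M(g)$ with $\varepsilon>0$. Apply Lemma A.1 with $t=\varepsilon/(1+\varepsilon)$ to the balance moments together with the indicator of disagreement with $e$. The resulting score satisfies $M(\tilde g)=0$ and $\mathbb P(\tilde g\ne e)\ge t\,\mathbb P(S)>0$. Thus $\mathcal G_0\ne\{e\}$.

Finally, (4) is the case $r=1$. If nonzero elements of $V$ have null zero sets, the first nonzero pair in any sequence as in the theorem satisfies (4). ∎

## Appendix C. Proof of Theorem 4

Apply Theorem 1 with $f_a=\lambda e_a$, and put $x=e_0p_1$, $y=e_1p_0$ and $z=\lambda e_0e_1$. Feasibility means $x,y\ge z$. By (2),
$$R^2=\inf_p\mathbb E\big[(\sqrt{x-z}-\sqrt{y-z})^2\big].$$
Since $|\sqrt{x-z}-\sqrt{y-z}|\ge|\sqrt x-\sqrt y|$, we have $R\ge\varrho$.

If $p$ is feasible, so is $2p$. Where $x\ne y$,
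$$|\sqrt{2x-z}-\sqrt{2y-z}|=\frac{2|x-y|}{\sqrt{2x-z}+\sqrt{2y-z}}\le2|\sqrt x-\sqrt y|.$$
Hence $R\le2\varrho$.

For (6), balance allows us to replace $\mu_a$ by $\mu_a-m_a$ in (1). This gives $|B(g)|\le2\mathbb E[\lambda r(|u_0|+|u_1|)]$. Since $1+\chi=\sum_ae_a^2/g_a\ge\kappa^2/(g_0g_1)$,
$$|u_0|+|u_1|=\sqrt{\frac{\chi}{g_0g_1}}\le\frac{\sqrt{\chi(1+\chi)}}\kappa\le\frac{\sqrt\chi+\chi}\kappa.$$
The Cauchy–Schwarz inequality and $\mathbb E[\lambda\chi]\le R^2$ complete the proof. ∎

### C.1 Proof of Corollary 5

For part 1, use piecewise polynomials of degree $\lceil\max(\alpha,\beta)\rceil$ on a grid of cubes with side of order $d^{-1/\nu}$. Taylor approximation gives $q$ and $m_a$ with
$$\|q-e\|_\infty\le Cd^{-\alpha/\nu}\le\kappa/2,\qquad\|m_a-\mu_a\|_\infty\le Cd^{-\beta/\nu}.$$
The pair $p_a=2\lambda q_a$ satisfies $p_a\ge\lambda e_a$. By (5), $\varrho\le Cd^{-\alpha/\nu}$, and Theorem 4 gives the claim.

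The lower bounds use the standard bump construction from the theory of widths. In the given cube, place $N$ disjoint rescaled copies $\psi_j$ of a nonnegative smooth bump of height one, with side of order $d^{-1/\nu}$ and $2d\le N\le Cd$. The polytope
$$\Big\{t\in[-1,1]^N:\ \sum_jt_j\psi_j\perp V\Big\}$$
is cut out of the cube by at most $d$ equations. It therefore has an extreme point with at least $N-d$ coordinates equal to $\pm1$. The corresponding function $b=\sum_jt_j\psi_j$ satisfies $b\perp V$, $|b|\le1$ and $|\mathbb E[Db^2]|\ge c$. For small $c_1$, the functions $c_1d^{-\alpha/\nu}b$ and $c_1d^{-\beta/\nu}b$ lie in the respective Hölder balls. Take $\mu_0=0$ and $\mu_1=c_1d^{-\beta/\nu}b$.

For part 2, take $e=1/2+c_1d^{-\alpha/\nu}b$ and $g\equiv1/2$. Then $u_1=-u_0=2c_1d^{-\alpha/\nu}b$, so $g\in\mathcal G_0$, and (1) gives the bound.

For part 3, take $e\equiv1/2$ and the separate scores $g_1=1/(2+b/2)$ and $g_0=1/2$. Then $u_1=b/4$ and $u_0=0$. Both arms are balanced, and (1) again gives the bound. ∎

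## Appendix D. Proof of Theorem 6

All constants in this section depend only on $L_0$. Put $\eta=L^2/k$, which we may assume is sufficiently small. Since $\rho_k\le(L/2)^{2k+1}/(2k+1)!$, we have $\rho_k=O(\eta)$.

**Step 1: a positive rational approximation.** Let
$$P(z)=\sum_{j=0}^k\binom kj\frac{(2k-j)!}{(2k)!}z^j.$$
Hermite's remainder formula for the Padé approximant, obtained by repeated integration by parts, states that
$$\exp(z)P(-z)-P(z)=(-1)^k\frac{(k!)^2}{(2k)!\,(2k+1)!}\,z^{2k+1}\,G(z),\tag{D.1}$$
where $G(z)=\mathbb E\exp(z\xi)$ and $\xi\sim\mathrm{Beta}(k+1,k+1)$.

Write $P(z)=\sum_{j\ge0}\pi_j(z/2)^j/j!$. Here $\pi_j=\prod_{0\le i<j}\{1-i/(2k-i)\}$ for $j\le k$, and $\pi_j=0$ otherwise. In both cases, $0\le1-\pi_j\le j(j-1)/(2k)$. Also, $\xi$ has mean $1/2$ and variance at most $1/(8k)$. Hence, uniformly on $|z|=L/2$,
$$P(z)=\exp(z/2)+O(\eta),\qquad G(z)=\exp(z/2)+O(\eta).$$

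Following Newman (1979), put $t=\cos\theta$ and $z=(L/2)\exp(i\theta)$, and define
$$Q_1(t)=|P(z)|^2,\qquad Q_0(t)=|P(-z)|^2.$$
These are even trigonometric polynomials of degree at most $k$, and therefore polynomials of degree at most $k$ in $t$. On $[-1,1]$ they are bounded above and below by positive constants. Since $|\exp(z)|^2=\exp(Lt)$, equation (D.1) gives
$$N^*(t):=\exp(Lt)Q_0(t)-Q_1(t)=2(-1)^k\rho_k\{\exp(Lt/2)\,\mathsf T(t)+O(\eta)\},\tag{D.2}$$
where $\mathsf T(\cos\theta)=\cos\{(2k+1)\theta\}$ is the Chebyshev polynomial of degree $2k+1$.

**Step 2: the upper bound.** Take $p_0=C\lambda Q_0(T)$ and $p_1=C\lambda\exp(\gamma_0)Q_1(T)$, with $C$ large enough that $p_a\ge\lambda$. By (D.2), $|e_0p_1-e_1p_0|=O(\lambda\rho_k)$. Moreover, $(\sqrt{e_0p_1}+\sqrt{e_1p_0})^2\ge\lambda$. Thus $\Gamma(p)=O(\rho_k^2\,\mathbb E\lambda)$, and Theorem 4 proves part 1. By (5), this pair also verifies Condition 1 with $\epsilon_e=O(\rho_k\sqrt{\mathbb E\lambda})$.

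**Step 3: a lower bound under the arcsine law.** Let $p_0,p_1$ be polynomials of degree at most $k$ with $p_a\ge e_a$ on $[-1,1]$. Let $\omega$ be the law of $\cos\theta$ for uniform $\theta$. Define
$$\Delta=\sqrt{e_0p_1}-\sqrt{e_1p_0},\qquad N=\exp(Lt)p_0-\exp(-\gamma_0)p_1,$$
and put $\bar p=\int p_0\,d\omega\ge c$ and $\mathcal I=\int\Delta^2d\omega$.

The exponential cancels from $Q_0N-p_0N^*$, leaving a polynomial of degree at most $2k$. This polynomial is orthogonal to $\mathsf T$ under $\omega$. Also, $\int p_0\mathsf T^2d\omega=\bar p/2$, because $p_0$ has degree less than $4k+2$. For small $\eta$, (D.2) therefore gives
$$\Big|\int Q_0N\,\mathsf T\,d\omega\Big|=\Big|\int p_0N^*\,\mathsf T\,d\omega\Big|\ge c\rho_k\bar p.$$
On the other hand,
$$|N|\le C|e_0p_1-e_1p_0|\le C|\Delta|(2\sqrt{p_0}+|\Delta|).$$
By Cauchy–Schwarz, $c\rho_k\le\sqrt{\mathcal I/\bar p}+\mathcal I/\bar p$. Since $\rho_k$ is bounded and $\bar p\ge c$, it follows that $\mathcal I\ge c\rho_k^2$.

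**Step 4: passing to the uniform law.** For $0<r\le1$, apply Step 3 to the polynomials $p_a(rt)$, with $L$ replaced by $rL$. This yields
$$\int\Delta(rt)^2d\omega(t)\ge c\,r^{4k+2}\rho_k^2.$$
Let $W$ be uniform on $[0,1]$ and independent of $\theta$. Then $\sqrt{1-W^2}\cos\theta$ is uniform on $[-1,1]$, because it has the law of a coordinate of a uniform point on the unit sphere in $\mathbb R^3$. Therefore
$$\Gamma(p)\ge c\rho_k^2\int_0^1(1-x^2)^{2k+1}dx\ge c\rho_k^2\,\frac{2}{3\sqrt{2k+1}},$$
where the last step uses $(1-x^2)^{2k+1}\ge\{1-(2k+1)x^2\}_+$. The inequality $R\ge\varrho$ proves the lower bound.

Finally, $V$ is regular because $\exp(Lt)$ is not a rational function. ∎

## Appendix E. Proof of Theorem 7

Constants depend only on $K$ and the bounds in Assumption 1.

**Step 1: accuracy of the score.** For the pair $p$ in Condition 1,
$$U_p(g)=(A-g)\ell_g,\qquad\ell_g=\frac{w(q-g)}{g(1-g)}.$$
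Put $N_g^2=\mathbb P_n[(q-g)\ell_g]$. For $g\in\mathcal E_n$ we have $\|q-g\|_{\lambda,n}\le N_g$ and $\mathbb P_n\ell_g^2\le CN_g^2$. Splitting $A-g=(q-g)+(e-q)+(A-e)$ gives
$$N_g^2=\mathbb P_nU_p(g)+\mathbb P_n[(q-e)\ell_g]-\mathbb P_n[(A-e)\ell_g].\tag{E.1}$$
The first term is at most $CN_g\sqrt{J(g)/n}$, by the definition of $J$. The second is at most $CN_g\|q-e\|_{\lambda,n}$, by Cauchy–Schwarz.

For the third term, condition on the covariates and apply Hoeffding's inequality with a union bound. With probability at least $1-2\exp(-t)$, every point $g'$ of the net satisfies
$$|\mathbb P_n[(A-e)\ell_{g'}]|\le\sqrt{\frac{H_n+t}{2n}}\,(\mathbb P_n\ell_{g'}^2)^{1/2}.$$
If $\|g-g'\|_\infty\le1/n$, then $\|\ell_g-\ell_{g'}\|_\infty\le C/n$. On the same event, (E.1) thus gives, simultaneously for all $g\in\mathcal E_n$,
$$N_g^2\le CN_g\Big\{\|q-e\|_{\lambda,n}+\sqrt{\frac{J(g)+H_n+t}{n}}\Big\}+C\,\frac{H_n+t}n.$$
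Markov's inequality gives $\|q-e\|_{\lambda,n}=O_{\mathbb P}(\epsilon_e)$. Solving the quadratic inequality and using the triangle inequality yields $\|\check g-e\|_{\lambda,n}=O_{\mathbb P}(\zeta_n)$.

**Step 2: the expansion.** Put $p_1'=2D(\check\mu_1-m_1)$ and $p_0'=-2D(\check\mu_0-m_0)$. Then $p'\in V^2$ and
$$\varphi(Z;\check\mu,\check g)-\varphi(Z;m,\check g)=U_{p'}(\check g).$$
The supremum defining $J$ covers this data-dependent pair. Hence
$$|\mathbb P_nU_{p'}(\check g)|\le C\sqrt{J(\check g)/n}\,\{b_n+O_{\mathbb P}(\epsilon_\mu)\}.$$

Next, $\varphi(Z;m,\check g)-\varphi(Z;\mu,e)$ is a sum over $a$ of $\pm2D$ times
$$I_a(Y-\mu_a)\Big(\frac1{\check g_a}-\frac1{e_a}\Big)+I_a(\mu_a-m_a)\Big(\frac1{\check g_a}-\frac1{e_a}\Big)+(\mu_a-m_a)\Big(\frac{I_a}{e_a}-1\Big).$$
We bound the sample means of the three resulting terms.

- Given $(X_i,A_i)_{i\le n}$, the first has mean zero and variance at most $C\|\check g-e\|_{\lambda,n}^2/n$. It is therefore $O_{\mathbb P}(\zeta_n/\sqrt n)$.
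- The second is $O_{\mathbb P}(\epsilon_\mu\zeta_n)$ by Cauchy–Schwarz.
- The third is a centered i.i.d. mean of order $O_{\mathbb P}(\epsilon_\mu/\sqrt n)$.

Since $\zeta_n\ge n^{-1/2}$ and $\zeta_n\ge\sqrt{J(\check g)/n}$, these bounds prove (7).

**Step 3: inference.** Under the additional conditions, the remainder in (7) is $o_{\mathbb P}(n^{-1/2})$, so the central limit theorem applies. Furthermore,
$$\mathbb P_n\{\varphi(Z;\check\mu,\check g)-\varphi(Z;\mu,e)\}^2\le Cb_n^2+C\,\mathbb P_n[\lambda(Y-\mu_A)^2(\check g-e)^2].$$
Given $(X_i,A_i)_{i\le n}$, the last term has mean at most $C\|\check g-e\|_{\lambda,n}^2=o_{\mathbb P}(1)$. The left side therefore tends to zero in probability. Consistency of the sample variance follows from the law of large numbers. ∎

### E.1 Proof of Proposition 8

We have $U_p(g)=(A-g)\ell$, where $\ell=p_1/g_1-p_0/g_0$ ranges over a space of dimension at most $2d$. Let $\Pi$ be the orthogonal projection in $\mathbb R^n$ onto the evaluations of this space at $X_1,\dots,X_n$. Since $|A-g|\ge\kappa$,
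$$J(g)\le\kappa^{-2}\big\|\Pi\,(A_i-g(X_i))_{i\le n}\big\|_2^2.$$
Given the covariates, the variables $A_i-e(X_i)$ are independent and centered, with variance at most $1/4$. The conditional mean of the squared norm is therefore at most $2d/4+\sum_i\{e(X_i)-g(X_i)\}^2$. Taking expectations completes the proof. ∎
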